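# Webster-Order Queues versus Maximal Stability in Signalized Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Proportional Allocation (GPA) controller of Nilsson and Como is maximally stabilizing in a time-averaged model, and its cycle lengths reproduce Webster's formula. We show that these two properties conflict once the signals actually alternate, and that the obstruction is not specific to GPA. We work with deterministic point queues and constant demand. For every $m$ we construct a subcritical network of identical three-phase junctions with the following property. From a large initial queue, traffic grows linearly under every control, even a centralized and anticipative one, that loses a bounded time per cycle and discharges half of each queue, up to a constant, within $m$ cycles. It follows that cyclic GPA is not maximally stabilizing for any value of its parameter. More generally, no memoryless cyclic rule that ends the green of an empty lane can be maximally stabilizing and have Webster-order queues at an isolated junction. This limitation is sharp. Proportional splits with an unbounded, sublinear cycle length are maximally stabilizing for arbitrary phases and propagation delays, and they can miss Webster's order by an arbitrarily slowly growing factor. The unstable networks are very large and are loaded close to capacity.

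## I. Introduction

Feedback control of signalized networks is often analyzed through averaged models, in which a junction serves all its phases at once, each at a fraction of its capacity. Proportional allocation is maximally stabilizing in such models and in their stochastic counterparts [4]–[6]. Unlike MaxPressure [3], it needs no routing information. A physical signal, however, serves its phases in turn and loses a clearance time $L$ in every cycle. At load $\rho$ it needs cycles of length at least $L/(1-\rho)$. Webster's formula [7] prescribes cycles of this order, and a lane with flow $\lambda_i$ then carries a queue of order $\lambda_i/(1-\rho)$.

The GPA controller of Nilsson and Como [1] appears to meet both requirements. It is local and memoryless, its averaged version is maximally stabilizing, and its cycle grows linearly with the queue, which yields Webster's scaling without knowledge of the demand. Time discretization and propagation delays are left open in [1]. In this paper, we study whether any controller of this kind keeps both properties when the cycles are modeled explicitly.

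Our main contribution is a negative answer. Theorem 1 concerns all controls that lose a bounded time per cycle and serve a fixed fraction of each queue within a bounded number of cycles. However small the fraction, there is one subcritical network on which all of them are unstable. Theorem 2 deduces that a memoryless cyclic rule that ends the green of an empty lane cannot combine Webster-order queues with maximal stability. Theorem 3 and its corollaries locate the boundary: among concave cycle laws that schedule no more green than the queues need, proportional allocation is maximally stabilizing exactly when the law is unbounded and sublinear.

The instability comes from platoons rather than from lost time. A congested junction releases long platoons, alternately from two lanes. If these cross a nearly saturated arterial at alternate junctions, the arterial is slowed down at all times, although no junction is overloaded on average. A long arterial thereby stores far more traffic than the queue that caused the platoons. Two such structures can fill each other in turn.

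The closest earlier result is that of Kumar and Seidman [8], who showed that clearing policies can destabilize a subcritical network. The layout of two halves that starve each other is theirs and that of Rybko and Stolyar [9], and it is also used against MaxWeight in [10]. Those examples exploit a policy that strongly favors some queues. Our controls may be arbitrarily fine discretizations of a rule that is stable in every network, so the blocking has to be generated by the cycles themselves. For GPA, Nilsson and Como [2, Example 2] found an isolated junction that is unstable for a small value of the parameter, because green is given to empty lanes. We show that removing this waste does not restore maximal stability.

On the positive side, long production runs stabilize networks with setups [11], and supervisory mechanisms stabilize self-controlled signals [12]. Frame lengths or switching thresholds that are sublinear in the queue length are standard for max-weight scheduling with switching overhead [13]–[15]. Theorem 3 follows this idea and rests on Massoulié's fluid stability theorem [5]. What is new is that, for proportional allocation, sublinearity is necessary.

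Section II presents the model. Section III proves the fundamental limitation, and Section IV treats proportional allocation. The lemmas are proved in the Appendix.

### A. Notation

We write $|x|$ for the $1$-norm, $[\alpha]_+=\max\{\alpha,0\}$, and $\mathbf 1$ for the all-one vector.

## II. Dynamical flow network model

We follow [1], but keep the signals explicit. A finite set of *cells* is partitioned into *junctions*. Cell $i$ has content $x_i\ge0$, outflow $z_i$, capacity $c_i>0$ and constant exogenous inflow $\lambda_i\ge 0$. The routing matrix $R$ is substochastic with spectral radius less than one, and $d_{ji}\geq 0$ are propagation delays. The dynamics is

$$\dot x_i(t)=\lambda_i+\sum_j R_{ji}\,z_j(t-d_{ji})-z_i(t),\tag{1}$$

with past outflows in $[0,c_j]$. We have $z_i=0$ when cell $i$ has red, and $z_i=c_i$ when it has green and $x_i>0$. In all cases $0\le z_i\le c_i$.

Each junction has a set of *phases*, which are subsets of its cells covering all of them. We let $P$ be the cell–phase incidence matrix. A *schedule* divides the time of each junction into consecutive cycles, finitely many in any bounded interval. In a cycle each phase is green during at most one interval, in any order, and no two phases are green together. The remaining time is all-red clearance.

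Let $\mathcal Z$ be the set of vectors $z$ with $0\le z_i\le c_i(Pu)_i$, for some $u\ge0$ whose entries sum to at most one at each junction.

**Definition 1.** A network is *subcritical* if $a=(I-R^T)^{-1}\lambda$ lies in the interior of $\mathcal Z$. A controller is *maximally stabilizing* if every solution is bounded in every subcritical network.

A *standard junction* has three cells of unit capacity, each forming its own phase. Its *load* is the sum of $a_i$ over these cells.

**Definition 2.** A schedule for a network of standard junctions is *$(m,K)$-responsive* along a solution if the following conditions hold.

- **(A1)** In each cycle of each junction, the clearance and the green given to empty cells total at most $K$.
- **(A2)** If a cell has content $x_i$ at the start of a cycle, its outflow during the $m$ cycles beginning then is at least $x_i/2-K$.

Nothing is assumed about how the schedule is computed. It may depend on the whole network, on the past and on the future.

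**Definition 3.** A *static rule* for the standard junction is a map $g:\mathbb R^3_+\to\mathbb R^3_+$. At the start of a cycle the junction reads its contents $x$. Cells $1,2,3$ then receive green in this order, each followed by a clearance of length $L/3>0$. The green of cell $i$ ends after time $g_i(x)$, or as soon as the cell is empty (*gap-out*).

If $g_i(x)\le x_i$, gap-out never shortens a green. Solutions under static rules exist, because cycles last at least $L$ and between signal changes (1) is a network of fluid queues with fixed capacities.

**Example 1 (Cyclic proportional allocation).** Let $T:\mathbb R_+\to[L,\infty)$ be a nondecreasing *cycle law*. At the start of a cycle, a junction with total content $y$ picks a probability vector $\nu$ on its phases that maximizes $\sum_i x_i\log(P\nu)_i$. It gives phase $j$ a green of length $(T(y)-L)\nu_j$ and spends time $L$ on clearance. At a standard junction the greens are $(T(y)-L)x_i/y$.

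GPA with parameter $\xi>0$ uses these proportions and reserves the fraction $\xi/(\xi+y)$ of the time for clearance. Its cyclic implementation [2] is therefore the case

$$T(y)=L\,(1+y/\xi).\tag{2}$$

**Example 2.** Suppose that a static rule satisfies

$$g_i(x)\ge\theta x_i-L\quad\text{for all }x,i,\tag{3}$$

for some $\theta>0$. Then it is $(m,mL)$-responsive in every network, with $m=\lceil1/\theta\rceil$. Condition (A1) holds by gap-out. For (A2), either the content falls to $x_i/2$ during the $m$ cycles, or each of the $m$ greens lasts at least $\theta x_i/2-L$.

## III. Fundamental limitations

**Theorem 1.** *For every integer $m\ge1$ there exist a subcritical network of standard junctions without propagation delays and a constant $c>0$ with the following property. For every $K$ there is an initial state from which*

$$|x(t)|\ge ct\qquad\text{for all }t\ge0$$

*along every solution with an $(m,K)$-responsive schedule.*

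### A. The network

Fix the following constants, which depend only on $m$:

$$\mu=12m,\qquad\Lambda=2^{14}\mu^3,\qquad n=64\Lambda+1,\qquad\eta=\tfrac12\,8^{-n},$$

$$\varepsilon=\frac{\eta}{2^8\mu},\qquad\Gamma=\frac\Lambda\varepsilon,\qquad\kappa=\frac{\eta}{2^{17}\mu^2\Gamma},\qquad\pi=\frac1{4\Gamma}.$$

Let $N$ be a large integer, to be chosen in terms of $m$, and set $\delta=\Gamma/N\le1/8$.

The network has two identical halves, $A$ and $B$. Each consists of an *arterial* of $2N$ junctions followed by one more junction, the *hub*. An arterial junction has two *through cells* and one *side cell*.

- An exogenous flow $1-3\delta$ is split equally between the through cells of the first junction.
- The outflow of the through cells of a junction is split equally between those of the next. After the last junction it is split equally between cells 1 and 2 of the hub.
- Each of the three hub cells has exogenous inflow $(1-\varepsilon/3)\delta$. The outflow of cell 3 leaves the network.
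- The outflow of hub cell 1 is split equally among the side cells of the $N$ odd junctions of the *other* half. The outflow of hub cell 2 goes in the same way to the $N$ even ones.
- A fraction $\pi$ of the outflow of a side cell leaves the network. The rest returns to that cell.

Each hub has load $1-\varepsilon\delta$. Its cells 1 and 2 carry less than $1/2$ each, so a side cell carries less than $1/(2N\pi)=2\delta$. Every arterial junction thus has load below $1-\delta$. All entries of $a$ are positive, so the network is subcritical.

**Remark 1.** A side cell behaves exactly like a cell of capacity $\pi$ with no returning traffic. For rules that ignore capacities, such as GPA, it may be replaced by one. No route then visits a cell twice.

Initially, cells 1 and 2 of hub $B$ contain $M_0/2$ each, and all other cells are empty. In the rest of the proof of Theorem 1, $s$ denotes the original time and $t=\delta s$ the *slow time*.

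### B. Reduced dynamics

Consider one half. Let $X$ be the content of its hub, $Y$ the total content of its through cells, and $W=X+Y$. Primes refer to the other half. Put

$$\varphi=4\delta\,(x'_2-x'_1),$$

where $x_1',x_2'$ are the contents of cells 1 and 2 of the other hub.

For an integer $k\ge0$, let $\Phi_{k\delta}(u,t)$ be the largest sum of increments of $\varphi$ over $k$ non-overlapping, possibly degenerate, subintervals of $[u,t]$. Define $\Phi_r$ for all $r\ge0$ by linear interpolation. We call $r$ the *budget*. Informally, each pair of arterial junctions can absorb one platoon, and $\Phi_\Gamma$ measures the effect of the $N$ largest platoons.

Fix a horizon $S\ge M_0$. We write $\alpha\lesssim\alpha'$ for $\alpha\le\alpha'+C\delta S$, where $C$ depends only on $m$, and $\approx$ when both inequalities hold. The next three lemmas hold for all $(m,K)$-responsive schedules and all $0\le u\le v\le t\le S$, provided $M_0$ exceeds a threshold depending on $m$, $N$ and $K$.

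**Lemma 1.** *The contents satisfy*

$$Y(t)\approx\max_{0\le u\le t}\big[\Phi_\Gamma(u,t)-(t-u)\big],\tag{4}$$

$$W(t)\approx\max\Big\{W(v)-\varepsilon(t-v),\ \max_{v\le u\le t}\big[Y(u)-\varepsilon(t-u)\big]\Big\}.\tag{5}$$

*If $X\ge\delta S$ on $[v,t]$, then $W(t)\approx W(v)-\varepsilon(t-v)$.*

We call a maximizer $u$ in (4) an *optimal start* for $t$. From (5),

$$X(t)\gtrsim X(v)+Y(v)-Y(t)-\varepsilon(t-v),\tag{6}$$

$$X(t)\lesssim X(v)+\max_{v\le u\le t}\,[Y(u)-Y(t)].\tag{7}$$

**Lemma 2.**

1. *The map $r\mapsto\Phi_r(u,t)$ is nondecreasing and concave, vanishes at $0$, and has slope at most $8\max_{[u,t]}X'$. For $r\le r'$, the difference $\Phi_{r'}(u,t)-\Phi_r(u,t)$ is nondecreasing in $t$.*
2. *$\Phi_r(u,t)\approx\max_{0\le k\le r}\,[\Phi_k(u,v)+\Phi_{r-k}(v,t)]$.*
3. *$\Phi_r(u,t)\lesssim2(t-u)$. If $X'\ge\ell\ge\delta S$ on $[u,t]$ and $r\ge\mu(t-u)/\ell$, then $\Phi_r(u,t)\approx2(t-u)$.*

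**Lemma 3.**

1. *$|Y(t)-Y(v)|\lesssim t-v$, $\ |X(t)-X(v)|\lesssim2(t-v)$, and $W(t)\lesssim M_0+t$.*
2. *(Release.) $Y(t)\lesssim[Y(v)-(t-v)]_++8\Gamma\max_{[v,t]}X'$.*
3. *(Blocking.) If $X'\ge\ell\ge\delta S$ on $[v,t]$ and $\mu(t-v)\le\Gamma\ell$, then $Y(t)\gtrsim t-v$. If also $\mu\Phi_\Gamma(0,v)\le\Gamma\ell$, then $Y(t)\gtrsim Y(v)$.*

The main difficulty is the handover between the halves. While hub $B$ drains and arterial $A$ begins to release its traffic, the controller might try to keep both hubs small. Steps 3 and 4 below exclude this. Once the arterial has leaked under long platoons, short platoons can no longer hold it back.

### C. Proof of Theorem 1

Say that $B$ is *loaded with mass $M\ge M_0$ at time $t_0$* if

$$M_0+t_0\le4M,\quad W_B(t_0)=M,\quad Y_B(t_0)\le\Gamma\kappa M,\quad X_A(t_0)\le\kappa M/2,\tag{8}$$

$$X_B(u)\le X_B(v)+8\varepsilon M\qquad\text{for all }u\le v\le t_0.\tag{9}$$

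This holds at time $0$ with $M=M_0$. Assuming it at $t_0$, we show that $A$ is loaded at a time $t_3\le3M/\varepsilon$ with mass at least $3M/(4\varepsilon)$.

Take $S=4M/\varepsilon$ and write $\beta=\Gamma\kappa M$. We combine a number of approximate inequalities that is bounded in terms of $m$. We may therefore fix $N$, depending only on $m$, so large that $\delta S$ and all accumulated errors are below $\kappa M/100$. In Steps 1–4, $\Phi$ is the function attached to arterial $A$, which is driven by hub $B$.

*Step 1: arterial $A$ fills.* Let $t_1$ be the first time after $t_0$ at which $X_A=\kappa M$ or $X_B=\eta M$. Until then, Lemma 1 gives $W_B(t)\approx M-\varepsilon(t-t_0)$, so $t_1<t_0+M/\varepsilon$. Lemma 3.2 gives $Y_B\lesssim9\beta$. Hence

$$M-\varepsilon(t-t_0)-9\beta\lesssim X_B(t)\lesssim M-\varepsilon(t-t_0)\qquad\text{on }[t_0,t_1].\tag{10}$$

Set $\tau_i=t_0+(1-8^{-i})M/\varepsilon$. On $[t_0,\min\{t_1,\tau_1\}]$ we have $X_B\ge M/16$ and $\Phi_\Gamma(0,v)\lesssim4M/\varepsilon$. Both parts of Lemma 3.3 apply on every subinterval, with $\ell=M/16$. By (7), $X_A\lesssim\kappa M/2$ there, and so $t_1>\tau_1$.

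Moreover $Y_A(\tau_1)\gtrsim7M/(8\varepsilon)$. By (5),

$$W_A(t)\ge\frac{5M}{6\varepsilon}\qquad\text{for }\tau_1\le t\le t_0+M/\varepsilon.\tag{11}$$

*Step 2: it leaks while hub $B$ is still large.* We claim that $t_1<\tau_n$. Suppose not, and let $u$ be an optimal start for $\tau_n$. By (11), $Y_A(\tau_n)\ge5M/(6\varepsilon)-\kappa M$. A start $u\ge\tau_1$ would give $Y_A(\tau_n)\lesssim M/(8\varepsilon)$, so $u<\tau_1$.

Split $\Phi_\Gamma(u,\tau_n)$ at $\tau_1,\dots,\tau_{n-1}$ by Lemma 2.2. Some interval $[\tau_{i-1},\tau_i]$ with $2\le i\le n$ receives budget at most $\Gamma/(n-1)=1/(64\varepsilon)$. Put $\Delta=8^{-i}M/\varepsilon$. This interval has length $7\Delta$, and $X_B\lesssim8\varepsilon\Delta$ on it. By Lemma 2.1 it contributes $\lesssim\Delta$ to $\Phi_\Gamma$. Since $\tau_n-\tau_i\le\Delta$, (4) and Lemma 2.3 give

$$Y_A(\tau_n)\lesssim Y_A(\tau_{i-1})+\Delta-7\Delta+\Delta.$$

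By (6), $X_A(\tau_n)\gtrsim5\Delta-8\varepsilon\Delta>2\kappa M$, a contradiction.

Define

$$H=M-\varepsilon(t_1-t_0),\qquad y=\frac H{32\mu},\qquad\gamma=\frac y\mu,\qquad\sigma=\frac\gamma{32}.$$

Then $2\eta M<H<M/8$, which implies $8\varepsilon M\le y$ and $\beta\le\sigma/256$. By (10), $X_B\ge H/2>\eta M$ on $[t_0,t_1]$. Therefore $X_A(t_1)=\kappa M$.

*Step 3: the leak shows that the arterial is saturated.* Let $u_*\le t_0$ be the first time at which $X_B\ge2y$. By (9) and Step 2, $X_B\ge y$ on $[u_*,t_1]$. We claim that

$$\Phi_{r'}(u_*,t)-\Phi_r(u_*,t)\ge\gamma(r'-r)\qquad\text{for }r\le r'\le\Gamma,\ t\ge t_1.\tag{12}$$

If this fails, Lemma 2.1 gives

$$\Phi_{\Gamma+k}(u_*,t_1)\le\Phi_\Gamma(u_*,t_1)+\gamma k\qquad\text{for all }k\ge0.\tag{13}$$

By (7) and (8), there is $v\in[t_0,t_1]$ with

$$Y_A(v)\gtrsim Y_A(t_1)+\kappa M/2.\tag{14}$$

Let $u$ be an optimal start for $v$, and put $r=2\mu(t_1-v)/H$. Then $\Phi_r(v,t_1)\approx2(t_1-v)$ and $\gamma r\le16yr=t_1-v$.

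Suppose first that $u\ge u_*$. The budget $r'=(u-u_*)/\gamma$ gives $\Phi_{r'}(u_*,u)\approx2(u-u_*)$. Concatenating the three intervals and using (13),

$$\Phi_\Gamma(u_*,t_1)\gtrsim2(u-u_*)+\Phi_\Gamma(u,v)+2(t_1-v)-\gamma(r'+r).$$

Subtracting $t_1-u_*$ yields $Y_A(t_1)\gtrsim Y_A(v)$.

Suppose next that $u<u_*$. Write $\Phi_\Gamma(u,v)\approx\Phi_k(u,u_*)+\Phi_{\Gamma-k}(u_*,v)$, and let $k'=\min\{k,r\}$. Since $X_B\le2y$ on $[u,u_*]$,

$$\Phi_{k-k'}(u,u_*)\ge\Phi_k(u,u_*)-16yk'.$$

By concatenation, and by (13) when $k'<r$,

$$\Phi_{\Gamma-k+k'}(u_*,t_1)\gtrsim\Phi_{\Gamma-k}(u_*,v)+2(t_1-v)-\gamma(r-k').$$

Adding the two bounds gives $\Phi_\Gamma(u,t_1)\gtrsim\Phi_\Gamma(u,v)+(t_1-v)$. Again $Y_A(t_1)\gtrsim Y_A(v)$.

Both cases contradict (14), which proves (12).

*Step 4: hub $A$ is occupied when hub $B$ runs out.* Let $t_2$ be the first time after $t_1$ at which $X_B=\kappa M$. On $[t_1,t_2]$ we have $W_B(t)\approx H-\varepsilon(t-t_1)$, so $t_2\le t_1+H/\varepsilon=t_0+M/\varepsilon$. We claim that

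$$X_A(t_2)\ge\sigma/2.\tag{15}$$

Let $u$ be an optimal start for $t_2$. If $u\ge t_1$, then $Y_A(t_2)\lesssim M/(8\varepsilon)$, and (15) follows from (11).

Assume $u<t_1$, and put $v=t_2-\sigma$. By Lemma 3.1, $X_B\le4\sigma=\gamma/8$ on $[v,t_2]$. In particular $v>t_1$. By Lemma 2, for some $k\in[0,\Gamma]$,

$$Y_A(t_2)\lesssim\Phi_{\Gamma-k}(u,v)+\gamma k-(v-u)-\sigma.\tag{16}$$

We show that the budget $k$ can also earn $\gamma k$ before time $v$. Put $k_1=\min\{k,[u-u_*]_+/\gamma\}$ and move the start back to $u-\gamma k_1$. By Lemma 2.3, the budget $k_1$ earns $2\gamma k_1$ on the added interval, while the earlier start costs $\gamma k_1$.

If $k_1<k$, the new start is at most $u_*$. Split at $u_*$ and assign the remaining budget $k-k_1$ to $[u_*,v]$. By (12), it earns at least $\gamma(k-k_1)$ there. In either case

$$\Phi_{\Gamma-k}(u,v)+\gamma k-(v-u)\lesssim Y_A(v).$$

Thus (16) gives $Y_A(t_2)\lesssim Y_A(v)-\sigma$, and (15) follows from (6).

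We also record that

$$X_A\le5M\qquad\text{on }[0,t_2].\tag{17}$$

Up to $t_1$, this follows from Lemma 3.1, (8) and the definition of $t_1$. Suppose that $X_A(t)>5M$ for some $t\in[t_1,t_2]$. Then $X_A\ge2M$ on $[t-M,t]$, and Lemma 3.3 gives $Y_B(t)\gtrsim M$. This contradicts $W_B(t)\lesssim H$.

*Step 5: hub $B$ cannot recover.* Put $t_3=t_2+Y_A(t_2)$. Since $Y_A(t_2)\lesssim t_2$, we have $M_0+t_3\le3M/\varepsilon$. Let $t^*$ be the first time in $[t_2,t_3]$ at which $X_B=2\kappa M$, or $t_3$ if there is none. On $[t_2,t^*]$, Lemma 3.2 gives

$$Y_A(t)\lesssim Y_A(t_2)-(t-t_2)+16\beta.\tag{18}$$

By (6) and (15), it follows that

$$X_A(t)\ge\ell(t):=\sigma/4+(t-t_2)/2.$$

Now let $\Phi^B$ be the function attached to arterial $B$, which is driven by hub $A$. Split at $t_0$ and $t_1$, and use $X_A\le\kappa M$ between these times. For $v\in[t_2,t^*]$ this gives

$$\Phi^B_\Gamma(0,v)\lesssim2t_0+8\beta+2(v-t_1)\le3H/\varepsilon+2(v-t_2).$$

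Since $\Gamma\sigma/4=4\mu H/\varepsilon$ and $\Gamma\ge4\mu$, we obtain $\mu\Phi^B_\Gamma(0,v)\le\Gamma\ell(v)$. Lemma 3.3 therefore gives $Y_B(t)\gtrsim Y_B(v)$ whenever $t_2\le v\le t\le t^*$ and $t-v\le\sigma$.

The ratio $(t^*-t_2)/\sigma$ is bounded in terms of $m$, so chaining removes the restriction $t-v\le\sigma$. By (7), $X_B\lesssim\kappa M$ on $[t_2,t^*]$. Hence $t^*=t_3$.

*Step 6: the roles are exchanged.* By (5) and (11), on $[t_2,t_3]$ we have

$$W_A(t)\gtrsim W_A(t_2)-\varepsilon Y_A(t_2)\ge(1-\varepsilon)\frac{5M}{6\varepsilon}.$$

Thus $M':=W_A(t_3)\ge3M/(4\varepsilon)$, and $M_0+t_3\le4M'$. Also $Y_A(t_3)\lesssim16\beta$ by (18), and $X_B(t_3)\lesssim\kappa M$. So (8) holds for $A$ with mass $M'$.

For (9), take $u\le v\le t_3$. If $u\le t_2$, then $X_A(u)\le5M\le8\varepsilon M'$ by (17). If $u>t_2$, Lemma 3.1 gives $Y_A(u)\gtrsim t_3-u\ge v-u$. Lemma 3.2 and (6) then give $X_A(v)\gtrsim X_A(u)-16\beta$. Hence $A$ is loaded with mass $M'$ at $t_3$.

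By symmetry the argument repeats indefinitely, and the intervals $[t_0,t_3]$ cover the time axis. We have $W_B\gtrsim M/8$ on $[t_0,\tau_1]$ and $W_A\ge3M/(4\varepsilon)$ on $[\tau_1,t_3]$. Therefore $|x|\ge M/9\ge\varepsilon t/27$ throughout $[t_0,t_3]$. In the original time, this is the claim with $c=\varepsilon\delta/27$. ∎

### D. Static rules

We now return to the original time. For static rules, responsiveness is forced by good performance at a single junction.

**Definition 4.** A static rule has *Webster-order queues* if there is a constant $C>0$ with the following property. At an isolated standard junction with constant inflows and load $\rho=|\lambda|<1$, every solution satisfies

$$\limsup_{t\to\infty}x_i(t)\le C\Big(1+\frac{\lambda_i}{1-\rho}\Big),\qquad i=1,2,3.$$

**Theorem 2.** *For every static rule with Webster-order queues, there is a subcritical network of standard junctions, all using that rule, in which the traffic grows linearly from some initial state.*

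No continuity, monotonicity or symmetry of the rule is required.

*Proof.* We show that every $x\in\mathbb R^3_+$ lies on a periodic solution for a suitable demand. For green times $v\in\prod_i[0,g_i(x)]$, let $T(v)=L+|v|$. Let $r_i(v)\ge L/3$ be the time from the end of green $i$ to the end of the cycle. By Brouwer's theorem, there is $v$ with

$$v_i=\min\{g_i(x),\ x_iT(v)/r_i(v)\},\qquad i=1,2,3.$$

Take $\lambda_i=v_i/T(v)$, so that $1-\rho=L/T(v)$.

A cycle with greens $v$ takes $x$ back to itself. Cell $i$ ends its green with content $x_i-\lambda_ir_i(v)\ge0$, and this content is zero if $v_i<g_i(x)$. So $v$ is the vector of greens that the rule produces, and the solution is periodic.

Definition 4 now gives $x_i\le C(1+v_i/L)\le C(1+g_i(x)/L)$. This is (3) with $\theta=L/C$. Example 2 and Theorem 1 complete the proof. ∎

## IV. Cyclic proportional allocation and stability

We now allow arbitrary phases, capacities, clearance times $L_k$ and propagation delays. Unless stated otherwise, the greens of Example 1 are given in full.

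**Theorem 3.** *For every subcritical network there is $\theta_0>0$ with the following property. Suppose that each junction $k$ uses cyclic proportional allocation with an unbounded cycle law $T_k$ satisfying $\limsup_{y\to\infty}T_k(y)/y\le\theta_0$. Then every solution is bounded.*

We use a result of Massoulié. Let $\zeta(x)$ maximize $\sum_ix_i\log z_i$ over $z\in\mathcal Z$. The entry $\zeta_i$ is unique and continuous wherever $x_i>0$. A *fluid trajectory* is a nonnegative solution of $\dot x=\lambda-(I-R^T)z$ such that, almost everywhere,

$$z_i=\zeta_i(x)\ \text{ if }x_i>0,\qquad0\le z_i\le\limsup_{x'\to x}\zeta_i(x')\ \text{ if }x_i=0.\tag{19}$$

By [5, Lemma 3 and Theorem 3], a subcritical network admits a continuous, positively homogeneous function $V$, bounded above and below by positive multiples of $|x|$, and constants $\tau,\vartheta>0$ such that every fluid trajectory with $V(x(0))=1$ has $V(x(\tau))\le1-\vartheta$.

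*Proof of Theorem 3.* Solutions are Lipschitz. It therefore suffices to show that, for $\theta_0$ small, each solution has an $r_0$ such that

$$V(x(t+\tau r))\le(1-\vartheta/2)\,r\qquad\text{whenever }r=V(x(t))\ge r_0.$$

Suppose not. For each $j$ there are then unbounded laws $T_k^j$ with $\limsup T^j_k(y)/y\le1/j$, and a solution $x^j$ that violates this inequality at a time $t_j$ with $r_j=V(x^j(t_j))$ as large as we wish. Choose $r_j\ge j$ so that, for all $k$ and $y$,

$$T_k^j(y)\le(2y+r_j)/j,\qquad T^j_k(r_j/j)\ge j.$$

A cycle of length $T$ that meets $[t_j,t_j+\tau r_j]$ starts with content $O(r_j+T)$. Hence $T=O(r_j/j)$. Along a subsequence, $x^j(t_j+r_j\,\cdot)/r_j$ and the similarly scaled cumulative outflows converge uniformly on $[0,\tau]$. Delays change cumulative flows by bounded amounts, so the limit satisfies $\dot x=\lambda-(I-R^T)z$.

Near a time at which $x_i>0$ in the limit, cell $i$ is nonempty and its junction spends a fraction at most $L_k/j$ of each cycle on clearance. The scaled cycle lengths vanish, so $z_i=\zeta_i(x)$.

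For the second condition in (19), fix $x'$ and $h>0$. Comparing the objectives at $x'$ and at $x'+he_i$, where $e_i$ is the unit vector, shows that any maximizer at $x'$ gives cell $i$ at most $\zeta_i(x'+he_i)$. This yields the required bound.

The limit is thus a fluid trajectory with $V(x(0))=1$ and $V(x(\tau))\ge1-\vartheta/2$, a contradiction. ∎

In particular, each subcritical network, with its demand fixed, is stabilized by cyclic GPA when $\xi$ is large enough. No single $\xi$ works for all networks. In the corollaries, all junctions have clearance time $L$ and use the same law.

**Corollary 1.** *Cyclic GPA is not maximally stabilizing for any $\xi>0$, with or without gap-out.*

*Proof.* At a standard junction, (2) gives $g_i(x)=\theta x_i$ with $\theta=L/\xi$. If gap-out is used, or if $\theta\le1$, Example 2 and Theorem 1 apply.

The remaining case is the waste of green observed in [2]. Let $\theta>1$ and consider an isolated junction without gap-out. The green of cell 1 is at least $\theta\lambda_1$ times the preceding green of cell 3. Along a bounded solution, cell 3 has green for a long-run fraction at least $\lambda_3$ of the time. Hence $\lambda_3(1+\theta\lambda_1)\le1$. This fails for a subcritical demand with $0<\lambda_1<1-1/\theta$ and $\lambda_3$ close enough to $1-\lambda_1$. ∎

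**Corollary 2.** *Let $T$ be a concave cycle law with $L\le T(y)\le L+y$. Cyclic proportional allocation with law $T$ is maximally stabilizing if and only if $T$ is unbounded and $T(y)/y\to0$.*

*Proof.* Sufficiency follows from Theorem 3. If $T$ is bounded, an isolated junction with load between $1-L/\sup T$ and $1$ is unstable. If $T(y)/y\to\theta>0$, concavity gives $\theta x_i\le g_i(x)\le x_i$ at a standard junction. Example 2 and Theorem 1 then apply. ∎

We finish by showing that Theorem 2 is sharp.

**Corollary 3.** *Let $\omega:\mathbb R_+\to[1,\infty)$ be nondecreasing, and define $T$ by $\int_0^{T(y)-L}\omega=y$. At an isolated standard junction with load $0<\rho<1$, cyclic proportional allocation with law $T$ satisfies*

$$\limsup_{t\to\infty}x_i(t)\le2\lambda_i\,T^*\omega(T^*),\qquad T^*=\frac L{1-\rho}.$$

*This controller is maximally stabilizing if and only if $\omega$ is unbounded.*

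*Proof.* The law is concave, unbounded and $1$-Lipschitz, with $T(0)=L$. It is sublinear exactly when $\omega$ is unbounded, so the last claim follows from Corollary 2.

At an isolated junction no green is wasted. The total content at cycle starts therefore evolves by $y\mapsto y+L-(1-\rho)T(y)$. This map is nondecreasing, and its iterates converge to the point $y^*$ with $T(y^*)=T^*$. Note that $y^*\le\rho T^*\omega(T^*)$.

Each cell evolves by $x_i\mapsto\big(1-(T(y)-L)/y\big)x_i+\lambda_iT(y)$, and so converges at cycle starts to $\lambda_iy^*/\rho$. Within a cycle it gains at most $\lambda_iT(y)$. The bound follows. ∎

The constant choice $\omega\equiv\xi/L\ge1$ is cyclic GPA. It has Webster-order queues and is not maximally stabilizing. Any unbounded $\omega$, however slowly it grows, restores maximal stability.

## V. Conclusion

Averaging over the signal cycle is harmless for the stability of proportional allocation when the cycle is negligible compared with the queue. It can fail when the two are proportional, however small the constant. Webster-order performance forces every static rule with gap-out to serve a fixed fraction of each queue per cycle, and so excludes maximal stability.

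The networks constructed here are very large, their load is very close to one, and the initial queue is large. We do not claim that the instability occurs at practical sizes or loads. We have not determined whether it can occur at a load bounded away from one uniformly in $m$, and we have not treated random arrivals. Theorem 2 does not cover rules with memory or rules that keep an empty lane green, although Theorem 1 applies to any of them that is responsive.

## Appendix: Proofs of the lemmas

**Proof of Lemma 1.** We work in the original time $s\in[0,S/\delta]$. Constants in $O(\cdot)$ depend only on $m$. Put $h=\delta^2S$, and take $M_0$ so large that

$$\pi h\ge12K,\qquad mK\big(2+12/(\pi\delta^3)\big)\le h.$$

*(a) Counting cycles.* Suppose that a junction has content at least $\ell\ge12K$ on an interval of length $D$. At each cycle start in the interval, some cell holds at least $\ell/3$. By (A2), the next $m$ cycles last at least $\ell/6-K\ge\ell/12$. Hence

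$$\text{at most }2m+\mu D/\ell\text{ cycles meet the interval.}\tag{20}$$

*(b) Work conservation.* At arterial junction $j$, let $q_j$ be the through content and let $w_j$ be the side content divided by $\pi$. Define the workload $U$ to be $q_j+w_j$ at this junction and $X$ at the hub. It decreases at the rate of the junction's total outflow. Let $J(u,s)$ be its input during $[u,s]$.

The input to $w_j$ is the increment of $I_j=4\delta D_1$ for odd $j$, and of $I_j=4\delta D_2$ for even $j$. Here $D_1,D_2$ are the cumulative outflows of cells 1 and 2 of the other hub.

On an interval where $U\ge h$, the content is at least $\pi h$. By (A1) and (20), the total outflow falls short of the interval's length by at most $h$. Considering the last time in $[s_0,s]$ at which $U\le h$, or $s_0$ if there is none, we obtain

$$U(s)=\max\Big\{U(s_0)+J(s_0,s)-(s-s_0),\ \max_{s_0\le u\le s}[J(u,s)-(s-u)]\Big\}+e,\tag{21}$$

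with $0\le e\le2h$.

*(c) Side cells stay small.* Let $Q$ be the maximum of $q_j$ over the horizon. A through cell has inflow at most $1/2$, so in one green it is nonempty for a time at most $2Q$. A block of $m$ cycles in which the side cell has outflow $\Sigma$ therefore lasts at most $E+\Sigma$, where $E=m(4Q+K)$.

During the block, $w_j$ changes by at most $4\delta(E+\Sigma)-\Sigma\le4\delta E-\Sigma/2$. The same bound holds for an initial part of a block. For a full block starting from the value $w$, (A2) gives $\Sigma\ge\pi w/2-K$. The next block thus starts from at most $(1-\pi/4)w+4\delta E+K$. Since $w_j(0)=0$,

$$\max w_j=O(\delta\max q_j+h).\tag{22}$$

*(d) The recursion.* Let $Y_j=q_1+\dots+q_j$ and $Y_0=0$. The through input to junction $j$ during $[u,s]$ is $(1-3\delta)(s-u)-Y_{j-1}(s)+Y_{j-1}(u)$. So (21) becomes

$$Y_j(s)=\max_{u\le s}\big[Y_{j-1}(u)+I_j(s)-I_j(u)-3\delta(s-u)\big]+e_j(s),\tag{23}$$

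with $-w_j\le e_j\le2h$. Since $I_j$ is $4\delta$-Lipschitz, induction gives $Y(s)\le\delta s+4Nh=O(S)$.

At the hub, $J(u,s)=(1-\varepsilon\delta)(s-u)-Y(s)+Y(u)$, so (21) gives (5). The last claim of the lemma follows from the bound on lost outflow in (b). In particular $W=O(S)$ in both halves.

Cells 1 and 2 of a hub have equal inflows and equal initial contents. Consequently

$$4\delta(D_1-D_2)=\varphi,\qquad|\varphi|\le4\delta X'=O(\delta S),\qquad D_i(s)=s/2+O(S).\tag{24}$$

*(e) The errors.* By (22), $w_j=O(\delta S)$ for all $j$. For $j\ge2$, the through input during $[u,s]$ is at most $s-u$ minus the side outflow of junction $j-1$. It is therefore at most

$$(s-u)-[I_{j-1}(s)-I_{j-1}(u)]+w_{j-1}(s).$$

Since $I_j-I_{j-1}=\pm\varphi$, (21) gives $q_j=O(\delta S)$. Applying (22) again gives $w_j=O(\delta^2S)$ for $j\ge2$. As $N\delta=\Gamma$, we conclude that $\sum_j\max|e_j|=O(\delta S)$.

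Iterating (23) now gives the usual path formula for queues in series (see, e.g., [16]):

$$Y(s)\approx\max_{0\le u_0\le\dots\le u_{2N}=s}\Big[\sum_{j=1}^{2N}\big(I_j(u_j)-I_j(u_{j-1})\big)-3\delta(s-u_0)\Big].$$

By (24), the sum equals

$$4\delta\,[D_2(s)-D_2(u_0)]+\sum_{j\text{ odd}}[\varphi(u_j)-\varphi(u_{j-1})],$$

and its first term is $\approx2\delta(s-u_0)$. In slow time, this is (4). ∎

**Proof of Lemma 2.** By (24), one interval contributes at most $8\delta\max_{[u,t]}X'=O(\delta S)$. This gives the slope bound. It also gives part 2, because splitting at $v$ and rounding the budgets affect only a bounded number of intervals. Monotonicity in $r$ holds because intervals may be degenerate.

The rest of part 1 is an uncrossing argument. Write $F_k(t)=\Phi_{k\delta}(u,t)$. This is the maximum of $\sum_j(-1)^j\varphi(\alpha_j)$ over $u\le\alpha_1\le\dots\le\alpha_{2k}\le t$. We claim that

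$$F_{k+1}(t)+F_l(t')\le F_k(t)+F_{l+1}(t')\qquad\text{for }l\le k,\ t\le t'.\tag{25}$$

Let $\alpha$ and $\alpha'$ attain the two terms on the left, and set $\alpha'_{2l+1}=t'$. Let $j\in\{0,\dots,2l\}$ be the least index with $\alpha_{j+2}\le\alpha'_{j+1}$. It exists because $\alpha_{2l+2}\le t'$. If $j\ge1$, minimality gives $\alpha'_j<\alpha_{j+1}$. Hence

$$(\alpha'_1,\dots,\alpha'_j,\alpha_{j+3},\dots,\alpha_{2k+2})\quad\text{and}\quad(\alpha_1,\dots,\alpha_{j+2},\alpha'_{j+1},\dots,\alpha'_{2l})$$

are admissible for the two terms on the right. Every point keeps the parity of its position, which proves (25). The case $l=k-1$, $t=t'$ gives concavity. The case $l=k$ gives monotonicity of the differences in $t$.

For part 3, increments of $\varphi$ are at most those of the nondecreasing function $4\delta D_1$. By (24), the increment of $4\delta D_1$ over $[u,t]$ is $\approx2(t-u)$. This total is attained by choosing as intervals the greens of cell 1 of the other hub. By (20), at most $2m+\mu(t-u)/(\delta\ell)$ of them meet $[u,t]$. Discarding $2m+1$ of them costs $O(\delta S)$. ∎

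**Proof of Lemma 3.** Keeping an optimal start for $v$ gives $Y(t)\gtrsim Y(v)-(t-v)$. Now let $u$ be an optimal start for $t$. If $u\le v$, splitting at $v$ gives

$$Y(t)\lesssim Y(v)+\Phi_\Gamma(v,t)-(t-v).$$

If $u>v$, then $Y(t)\lesssim\Phi_\Gamma(u,t)-(t-u)$. The upper bound in Lemma 2.3 yields $Y(t)\lesssim Y(v)+(t-v)$ in both cases, and the slope bound in Lemma 2.1 yields part 2. The bounds on $X$ and $W$ in part 1 follow from (5)–(7).

For part 3, put $r=\mu(t-v)/\ell\le\Gamma$, so that $\Phi_r(v,t)\approx2(t-v)$. Starting at $v$ gives $Y(t)\gtrsim t-v$. Under the additional hypothesis, let $u$ be an optimal start for $v$. By concavity,

$$\Phi_{\Gamma-r}(u,v)\ge\Phi_\Gamma(u,v)-\frac r\Gamma\,\Phi_\Gamma(0,v)\ge\Phi_\Gamma(u,v)-(t-v).$$

Therefore $Y(t)\gtrsim\Phi_{\Gamma-r}(u,v)+2(t-v)-(t-u)\gtrsim Y(v)$. ∎
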